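# When Projection Propagates Error: Stability and Chaos in Projected Spectral Learning of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral learning of hidden Markov models (SHMM) forecasts through a recursion whose output need not be a probability vector. The projected SHMM (PSHMM) of Ma and Rodu projects each forecast onto the simplex and feeds it back, in order to limit the propagation of estimation error. We ask whether it does so. For positive transition matrices and continuous emissions, we (1) prove that projecting *without* feedback keeps forecasts trained on $N$ observations within $N^{-1/2}$ of their infinite-data values, up to logarithms and uniformly in time, (2) exhibit an open family of three-state models with bounded noise in which feedback creates a tent map, so that the error of PSHMM is of constant order at every time after $20\log N$, and (3) show that under Gaussian emissions the uniform error of PSHMM decays polynomially in $N$, with an exponent that can be arbitrarily close to zero. With two states, errors grow at most polynomially in time. Projection can therefore cause the error propagation that it is meant to prevent.

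## 1 Introduction

The hidden Markov model (HMM) of Baum and Petrie (1966) describes a time series driven by an unobserved Markov chain. Its likelihood is hard to maximize, which led Hsu et al. (2012) to a spectral algorithm (SHMM) that needs only three moments. Rodu (2014) developed a reduced-dimensional version for continuous output. Ma and Rodu (2023) found its forecasts unreliable at low signal-to-noise ratios and attributed this to accumulating estimation error. Their remedy, the projected SHMM (PSHMM), returns the state of the recursion to the simplex after every step. They support it with experiments but give no error bound.

In this paper we ask whether PSHMM, trained on a large sample, stays close to the forecasts it would produce with exact moments. One might expect so, since projection onto a convex set never increases distances. Earlier work points the same way. Exact filters of mixing chains forget their initial condition (Atar and Zeitouni, 1997). Truncation and projection are used to stabilize approximate filters (Sanz-Alonso and Stuart, 2015; Crisan et al., 2018). Time-uniform guarantees are known for discrete SHMM under additional assumptions (Hsu et al., 2012), and for Bayes filters with spectrally estimated parameters (De Castro et al., 2017). These guarantees compare the estimate with a true Bayes filter, whose operators are nonnegative. PSHMM uses a linear kernel, so its operators have negative entries even with infinite data. The general analysis of Fanizza et al. (2023) concerns joint laws, and its error bound grows with the horizon.

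We show that the answer is no, and that the projection itself is responsible. An SHMM step is a projective map, which can stretch a line but cannot fold it. Projection can fold a line but cannot stretch it. Together they can generate chaos. Tent maps are known to arise in this way in piecewise smooth systems (Nusse and Yorke, 1992; Kowalczyk, 2005), but to our knowledge they have not been found in spectral learning. We also prove that a small change removes the problem: report the projected forecast, but do not feed it back.

The rest of this section recalls the model and the algorithms. Section 2 analyzes the recursion without feedback. Section 3 analyzes PSHMM and contains the main result, Theorem 3. Section 4 discusses consequences and limitations. The longer proofs of lemmas are in the supplemental materials.

### 1.1 The hidden Markov model

Let $\{h_t\}$ be a stationary Markov chain on $d\ge2$ states, with transition matrix $\mathbf T$ and stationary law $\pi$. Put $Q=\mathbf T^\top$. Given the chain, the observations $y_t\in\mathbb R^d$ are independent, and the law of $y_t$ depends only on $h_t$. Any preliminary dimension reduction is treated as fixed.

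The state means form the columns of an invertible matrix $M$. The weights $w_t=M^{-1}y_t$ then satisfy $E(w_t\mid h_t)=e_{h_t}$, and their moments are
$$\mu=Ew_1=\pi,\qquad \Sigma=Ew_2w_1^\top=Q\operatorname{diag}(\pi),\qquad K(x)=E[w_3w_1^\top(w_2^\top x)]=Q\operatorname{diag}(x)\Sigma .$$
Hence $\mu^\top\Sigma^{-1}=\mathbf 1^\top$, and the exact spectral operator is
$$A(w)=K(w)\Sigma^{-1}=Q\operatorname{diag}(w).$$
We write $A_{t:s}=A(w_t)\cdots A(w_s)$, with the empty product equal to $I$.

### 1.2 Spectral learning with and without projection

Algorithm 2 of Ma and Rodu (2023) estimates $M$ by some $\hat M$ and works with $\hat M^{-1}y_t=Sw_t$, where $S=\hat M^{-1}M$. From the empirical moments $\hat\mu,\hat\Sigma,\hat K$ of these vectors it forms $\hat C(x)=\hat K(x)\hat\Sigma^{-1}$ and $\hat c^\top=\hat\mu^\top\hat\Sigma^{-1}$. SHMM starts at $\hat\mu$ and iterates
$$q\mapsto \frac{\hat C(Sw_t)q}{\hat c^\top\hat C(Sw_t)q}.$$
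PSHMM follows each step by the Euclidean projection $\Pi$ onto the simplex.

Define $\Phi(z)=\Pi(z/\mathbf 1^\top z)$, with an arbitrary value in the simplex when $\mathbf 1^\top z=0$. Let $L=I+\mathbf 1(\hat c-\mathbf 1)^\top/d$. Since $\Pi$ is unchanged by adding multiples of $\mathbf 1$, we have $\Pi(z/\hat c^\top z)=\Phi(Lz)$. Thus **PSHMM** is
$$\hat p_1=b,\qquad \hat p_{t+1}=\Phi\big(B(w_t)\hat p_t\big),\tag{1}$$
with $B(w)=L\hat C(Sw)$ and $b=\hat\mu$. Running SHMM and projecting only the reported forecast, which we call **output projection**, gives
$$\hat r_{t+1}=\Phi\big(B(w_t)\cdots B(w_1)b\big),\tag{2}$$
with $B(w)=L\hat C(Sw)L^{-1}$ and $b=L\hat\mu$.

We study (1) and (2) for an arbitrary linear map $B$ and vector $b$, with estimation error
$$\varepsilon=|b-\pi|+\max_i\|B(e_i)-A(e_i)\| .$$
In both cases $\varepsilon=O_p(N^{-1/2})$ when $\hat M$ and the empirical moments are $\sqrt N$-consistent. We write $p_t$ and $r_t$ for the infinite-data forecasts, obtained from $(B,b)=(A,\pi)$.

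The sequence being forecast is independent of the training sample. The symbols $P$ and $E$ refer to this sequence, with the fit held fixed. Constants $c,C>0$ may depend on the model and change from line to line. Statements about $\varepsilon$ are for $\varepsilon$ below a threshold depending on the model.

## 2 Theoretical Properties of SHMM

### 2.1 Assumptions

We assume the following throughout.

- **Transitions.** $\mathbf T$ is invertible and has positive entries.
- **Emissions.** Given $h_t=h$, the vector $w_t$ has a density $f_h(w)\le C\prod_i(1+|w_i|)^{-3}$. The density $f_1$ is bounded away from zero on some open ball.

Nondegenerate Gaussian emissions satisfy the second assumption.

### 2.2 Error propagation without feedback

For nonzero $x,y$, let $\delta(x,y)=|x\wedge y|/(|x||y|)$ be the sine of their angle. This is a metric on projective space. Let $\psi(s)=s\log(e/s)$ for $s\le1$ and $\psi(s)=1$ for $s>1$, so that $\psi$ is concave. For a unit vector $x$, put
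$$Z(x,w)=\frac{|w|}{|x^\top w|}+\sum_i\frac{|w|}{|(A(w)x)_i|},$$
and note that $x^\top w=\mathbf 1^\top A(w)x$.

**Lemma 1.** *Let $w$ have density $f_h$.*

*(a) For all $z,z'$ with $\mathbf 1^\top z\neq0$, $\ |\Phi(z)-\Phi(z')|\le C\min\{1,|z-z'|/|\mathbf 1^\top z|\}$.*

*(b) For every unit vector $a$ and every $u>0$, $P(|w|/|a^\top w|>u)\le C/u$. Consequently, uniformly in $x$,*
$$P(Z>u)\le C/u,\qquad EZ^{3/4}\le C,\qquad E\min\{1,sZ\}\le C\psi(s).$$

**Lemma 2.** *Let $w$ have density $f_h$, let $x$ have no zero coordinate, and let $y\ne0$. For every invertible $G$,*
$$E\,\delta\big(G\operatorname{diag}(w)x,\ G\operatorname{diag}(w)y\big)\le C\min\Big\{1,\sum_i|y_i/x_i-1|\Big\},$$
*where $C$ does not depend on $G$. When $d=2$, cut the projective line into three open arcs at $e_1$, $e_2$ and $e_1-e_2$. The same bound then holds for the probability that the two images do not lie in a common arc.*

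**Lemma 3.** *There is an $n_0$ such that $E\,\delta(A_{jn_0:1}x,A_{jn_0:1}y)\le2^{-j}$ for all $j\ge1$, all nonzero $x,y$, and every initial law of the hidden chain.*

The proofs are in the supplemental materials. Lemma 2 holds because varying one coordinate of $w$ traces a projective line at most once, whatever $G$ is. The same averaging underlies Crofton's formula and the estimate of Wegner (1981). Lemma 3 is a version of the contraction theorem of Le Page (1982) for our Markov-dependent setting.

**Theorem 1.** *Output projection satisfies*
$$\sup_{t\ge2}E|\hat r_t-r_t|\le C\varepsilon\log^3(1/\varepsilon).$$

*Proof.* Let $\hat x_t$ and $x_t$ be unit vectors along $B(w_{t-1})\cdots B(w_1)b$ and $A_{t-1:1}\pi$. Both products are nonzero almost surely. For $m\le t$, the triangle inequality gives
$$\delta(\hat x_t,x_t)\le\delta(A_{t-1:m}\hat x_m,A_{t-1:m}x_m)+\sum_{k=m}^{t-1}\delta\big(A_{t-1:k+1}B(w_k)\hat x_k,\ A_{t-1:k+1}A(w_k)\hat x_k\big).$$
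The coordinates of $B(w_k)\hat x_k$ differ from those of $A(w_k)\hat x_k$ by a total relative error of at most $C\varepsilon Z(\hat x_k,w_k)$. For $k=t-1$ this bounds the summand directly. For $k<t-1$, condition on the hidden path and on every observation except $w_{k+1}$, and apply Lemma 2. By Lemma 1(b), each summand has expectation at most $C\psi(\varepsilon)$.

Take $n=n_0\lceil\log_2(1/\varepsilon)\rceil$ and $m=\max\{1,t-n\}$. The first term has expectation at most $C\varepsilon$, by Lemma 3 if $m=t-n$ and by Lemma 2 if $m=1$. Therefore
$$\sup_tE\,\delta(\hat x_t,x_t)\le C\varepsilon\log^2(1/\varepsilon).$$
Choose signs so that $|\hat x_t-x_t|\le\sqrt2\,\delta(\hat x_t,x_t)$. Lemma 1(a) gives
$$|\hat r_{t+1}-r_{t+1}|\le C\min\{1,(\varepsilon+\delta(\hat x_t,x_t))Z(x_t,w_t)\}.$$
By Lemma 1(b) and Jensen's inequality, the expectation is at most $C\psi(\varepsilon+E\delta(\hat x_t,x_t))$, which proves the theorem. ∎

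### 2.3 Why raw SHMM forecasts fail

The direction of the SHMM state is therefore stable. The raw forecast has a different defect, which involves no estimation error.

**Proposition 1.** *Let $q_t$ be the SHMM forecast with exact moments. Under nondegenerate Gaussian emissions, $E|q_t|=\infty$ for every $t\ge2$.*

*Proof.* By induction, $q_t$ almost surely has no zero coordinate. Given the past, $z=\operatorname{diag}(w_t)q_t$ then has a positive continuous density, and $q_{t+1}=Qz/\mathbf 1^\top z$. Near $z=e_1-e_2$ the numerator is bounded away from zero, while $1/|\mathbf 1^\top z|$ is not integrable. ∎

## 3 Theoretical Properties of Projected SHMM

### 3.1 Upper bounds

Gaussian observations can steer PSHMM to any prescribed place, whatever its current state.

**Lemma 4.** *Suppose the emissions are nondegenerate Gaussian. Let $\mathbf 1^\top z^*=1$ and let $U$ be a neighborhood of $z^*$. There is an event depending only on $(w_t,w_{t+1},w_{t+2})$, of probability at least $c$ given the past, with the following property. On this event, for all small $\varepsilon$, every orbit of (1) that is in the simplex at time $t$ is in $\Pi(U)$ at time $t+3$.*

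*Proof.* Take $w_t=\mathbf 1$, $w_{t+1}=e_1$ and $w_{t+2}=\operatorname{diag}(Qe_1)^{-1}Q^{-1}z^*$. The exact recursion sends any $p$ in the simplex to $Qp$, then to $Qe_1$, then to $\Pi(z^*)$. The denominators are at least $\min_{ij}Q_{ij}$. By continuity and compactness, the conclusion holds on an open set of triples. ∎

**Theorem 2.** *PSHMM satisfies the following bounds.*

*(a) For every model, $E|\hat p_t-p_t|^{1/2}\le C^t\varepsilon^{1/2}$.*

*(b) If $d=2$, then $E|\hat p_t-p_t|\le Ct^2\varepsilon\log(1/\varepsilon)$.*

*(c) Under nondegenerate Gaussian emissions, $\sup_tE|\hat p_t-p_t|\le C\varepsilon^\kappa$ for some $\kappa>0$ depending on the model.*

*Proof.* (a) Lemma 1(a) gives
$$|\hat p_{t+1}-p_{t+1}|\le C(\varepsilon+|\hat p_t-p_t|)\,Z(p_t/|p_t|,w_t).$$
Take square roots, then conditional expectations, and iterate.

(b) On one of the three arcs of Lemma 2, $\Phi$ only normalizes. On each of the other two it is constant. Let the $k$th hybrid run start at $b$, use $B$ for $k$ steps, and use $A$ afterwards. At time $k+1$, hybrids $k-1$ and $k$ are at $\Phi(z)$ and $\Phi(\hat z)$, where $z=A(w_k)\hat p_k$ and $\hat z=B(w_k)\hat p_k$.

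The relative errors in $z_1$, $z_2$ and $z_1+z_2$ are at most $\zeta=C\varepsilon Z(\hat p_k/|\hat p_k|,w_k)$. If $\zeta<1/2$, then $z$ and $\hat z$ lie in a common arc. By Lemma 2, outside an event of conditional probability $Ct\zeta$, so do $A_{j:k+1}z$ and $A_{j:k+1}\hat z$ for all $k<j<t$.

In that case there are two possibilities. Either the hybrids merge when the projection first acts, or it never acts and their final distance is at most $C\delta(A_{t-1:k+1}z,A_{t-1:k+1}\hat z)$. By Lemmas 1 and 2, their expected distance at time $t$ is at most $Ct\psi(\varepsilon)$. Replacing $\pi$ by $b$ is handled in the same way, with $\zeta=C\varepsilon$. Summing over $k$ proves (b).

(c) Apply Lemma 4 with $U=\{z:z_1-z_i>1\text{ for all }i\neq1\}$, on which $\Pi=e_1$. Any two exact runs then merge within $3n$ steps, except with probability $(1-c)^n$. For $t\ge3n+2$, compare $\hat p_t$ and $p_t$ with the exact run started from $\hat p_{t-3n}$. The argument for (a) gives
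$$E|\hat p_t-p_t|\le C^{3n+1}\varepsilon^{1/2}+2(1-c)^n.$$
For smaller $t$ this follows from (a). Take $n$ to be a small multiple of $\log(1/\varepsilon)$. ∎

Part (a) gives consistency only up to time $c\log N$, and part (c) gives no universal exponent. We now show that neither limitation can be removed.

### 3.2 A tent map inside PSHMM

Let $d=3$ and
$$\mathbf T_*=\begin{pmatrix}.6&.2&.2\\.3&.1&.6\\.4&.4&.2\end{pmatrix},\qquad v_*=\begin{pmatrix}2\\-4\\1\end{pmatrix},\qquad 5A(v_*)=\begin{pmatrix}6&-6&2\\2&-2&2\\2&-12&1\end{pmatrix}.$$
Here $\det\mathbf T_*=-0.08$ and $\pi=(8,4,5)/17$. We first run the exact recursion with every observation proportional to $v_*$. Define
$$p(a)=\frac{(1+a,a,0)}{1+2a},\qquad J=\Big[\frac1{10},\frac3{10}\Big],\qquad \nu=(1,1,-2),$$
$$\mathsf Pz=z+\frac{z_3}{2}\nu,\qquad \chi(z)=\frac{z_2+z_3/2}{z_1-z_2}.$$
If $z_3\le0$ and $(\mathsf Pz)_1>(\mathsf Pz)_2>0$, then $\Phi(z)$ is proportional to $\mathsf Pz$ and equals $p(\chi(z))$.

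Start at $p(a)$ with $a\in J$, and put $s=1-5a\in[-\frac12,\frac12]$. The first multiplication gives a multiple of $(3,1,s)$.

- If $s\ge0$, the projection does nothing. The second multiplication gives $(12+2s,\,4+2s,\,-6+s)$, where $\chi=\frac18+\frac5{16}s$.
- If $s<0$, the projection gives a multiple of $(3+\frac s2,1+\frac s2,0)$. The second multiplication gives $(12,\,4,\,-6-5s)$, where $\chi=\frac18-\frac5{16}s$.

In both cases the last coordinate is negative. Two steps of PSHMM therefore send $p(a)$ to $p(R(a))$, where
$$R(a)=\frac18+\frac{25}{16}\Big|a-\frac15\Big|.\tag{3}$$
This is an inverted tent map with slopes $\pm25/16$. It maps $J$ onto $[\frac18,\frac9{32}]$, which lies in the interior of $J$. The standard initialization enters this trap at once: $5A(v_*)(8,4,5)^\top=(34,18,-27)^\top$, so $p_2=p(9/32)$.

### 3.3 Error propagation with feedback

The recursion is unchanged when $w_t$ is multiplied by a nonzero scalar. Observations nearly proportional to $v_*$ therefore suffice, and they arise whenever the noise has a strong common factor. We take $M=I$ and
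$$w_t=e_{h_t}+\sigma F_tv+\xi_t.\tag{4}$$
The scalars $F_t$ and the vectors $\xi_t$ are i.i.d., and independent of each other and of the chain. We consider two versions, both satisfying the assumptions of Section 2.1.

- **Bounded model:** $F_t$ is uniform on $\{-1,1\}$ and $\xi_t$ is uniform on $[-1,1]^3$.
- **Gaussian model:** $F_t\sim N(0,1)$ and $\xi_t\sim N(0,I)$.

Expansion alone does not show that two runs separate. The fold can bring them together, and successive estimation errors could cancel. The next lemma handles both effects. It measures the perturbation by
$$\beta=|B(e_3)e_1|,$$
which is at most $\varepsilon$ because $A(e_3)e_1=0$.

**Lemma 5.** *There is an absolute $\eta>0$ with the following property. Let $\|\mathbf T-\mathbf T_*\|\le\eta$ and $\varepsilon\le\eta$. Drive the exact and fitted recursions, started at $p(a_0)$ and $p(\hat a_0)$ with $a_0,\hat a_0\in J$, by the same inputs from the cube $\{|\omega-v_*|_\infty\le\eta\}$. After $2n$ steps they are at $p(a_n)$ and $p(\hat a_n)$ with $a_n,\hat a_n\in J$.*

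*Suppose that all coordinates of all inputs are independent, with densities at most $\Lambda$. Then the following hold for every $u>0$.*

*(a) If $\beta>0$ and $n\ge16\log(1/\beta)$, then $P(|\hat a_n-a_n|\le u)\le C_\Lambda\big(u+\varepsilon\log(1/\beta)\big)$.*

*(b) If $B=A$ and $(3/2)^n|\hat a_0-a_0|>u$, then $P(|\hat a_n-a_n|\le u)\le C_\Lambda u$.*

**Lemma 6.** *In either version of (4), fit PSHMM to a trajectory of length $N$ or to $N$ independent triples, using any $\hat M$ with $\hat M-M=O_p(N^{-1/2})$. Then $\varepsilon=O_p(N^{-1/2})$ and $1/\beta=O_p(N^{1/2})$.*

Both proofs are in the supplemental materials. The first decomposes according to the last time the two runs used different branches of the tent. The second finds a component of the third-moment error that the estimation of $M$ cannot cancel. These lemmas give the main theorem.

**Theorem 3.** *There are a neighborhood of $(\mathbf T_*,v_*)$ and absolute constants $\sigma_0,C_0$ such that the following holds for every $(\mathbf T,v)$ in the neighborhood and every $\sigma\ge\sigma_0$. Fit PSHMM as in Lemma 6. Each statement below holds with probability tending to one over the training sample.*

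*(a) In the bounded model, for each fixed $u>0$,*
$$\sup_{t\ge20\log N}P(|\hat p_t-p_t|\le u)\le Cu,$$
*with $C$ independent of $u$ and $N$. In particular,*
$$\inf_{t\ge20\log N}E|\hat p_t-p_t|\ge c>0 .$$

*(b) In the Gaussian model,*
$$\inf_{t\ge20\log N}E|\hat p_t-p_t|\ge N^{-C_0\sqrt{\log\sigma}/\sigma}.$$

For the same models and the same estimated moments, Theorem 1 gives output projection a uniform error of $O_p(N^{-1/2}\log^3N)$.

*Proof.* By Lemma 6 we may assume $N^{-0.6}\le\beta\le\varepsilon\le N^{-0.4}$. Lemma 5(a) then applies for $n\ge9.6\log N$, and $\varepsilon\log(1/\beta)\to0$. Take $|v-v_*|_\infty\le\eta/2$, and replace $w_t$ by the equivalent input
$$\omega_t=\frac{w_t}{\sigma F_t}=v+\frac{e_{h_t}+\xi_t}{\sigma F_t}.$$

(a) Condition on the hidden path and on all the $F_t$. For $\sigma\ge4/\eta$ the inputs satisfy Lemma 5 with $\Lambda=\sigma/2$. If the neighborhood is small and $\sigma,N$ are large, continuity gives $p_2=p(a_0)$ and $\hat p_2=p(\hat a_0)$ with $a_0,\hat a_0$ near $9/32$, hence in $J$. Since $|p(a)-p(\hat a)|\ge c|a-\hat a|$ on $J$, Lemma 5(a) proves the first claim at even times.

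The denominators along these orbits are bounded away from zero. Lemma 1(a) thus gives $|\hat p_{t+1}-p_{t+1}|\le C(|\hat p_t-p_t|+\varepsilon)$, which transfers the claim to odd times. Taking $u=1/(2C)$ gives the bound on the expectation.

(b) Put $\ell=2\sqrt{\log\sigma}$. Call a time $s$ *good* if
$$|\xi_s|_\infty\le\ell\qquad\text{and}\qquad \frac{2(1+\ell)}{\eta\sigma}\le|F_s|\le\ell .$$
These events are independent, with common probability $g\ge1-C_1\sqrt{\log\sigma}/\sigma$ for an absolute constant $C_1$. At good times $|\omega_s-v_*|_\infty\le\eta$.

Fix $t\ge20\log N$ and let $n=\lceil9.6\log N\rceil$. Apply Lemma 4 at time $t-2n-3$, with $z^*=p(1/5)+\nu$ and $U$ small enough that $\Pi(U)\subset p(J)$. With probability at least $cg^{2n}$, both runs are in $p(J)$ at time $t-2n$ and the following $2n$ inputs are good.

Condition on this event, the earlier observations, the hidden path and all the $F_s$. The $2n$ inputs then have independent truncated Gaussian coordinates, with densities bounded in terms of $\sigma$. By Lemma 5(a), for large $N$ we have $|\hat p_t-p_t|\ge c$ with conditional probability at least $1/2$. Hence
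$$E|\hat p_t-p_t|\ge cg^{2n}\ge cN^{-20\log(1/g)},$$
where $c$ does not depend on $t$ or $N$. For large $\sigma$ we have $\log(1/g)\le2C_1\sqrt{\log\sigma}/\sigma$, so $C_0=41C_1$ suffices. ∎

## 4 Discussion

**Bounding the forecast and feeding it back have different effects.** Proposition 1 shows that raw SHMM has infinite expected squared loss under Gaussian emissions, even with exact moments. This is consistent with the very negative average $R^2$ values that Ma and Rodu (2023) report. Projecting the output removes this defect at the same computational cost as PSHMM, and retains a nearly parametric rate at all times. Feedback can lose that rate. By Lemma 5(b), it can amplify a single arbitrarily small error to constant size even when the operators are exact.

**The fold is not special to Euclidean projection.** Another repair for negative probabilities, a known difficulty of spectral learning (Zhao and Poupart, 2014), is to set them to zero and renormalize. Consider the matrix with rows $(7,-12,5)$, $(3,-8,5)$ and $(2,-12,6)$. It has the form $Q\operatorname{diag}(v)$ with $Q$ positive, column-stochastic and invertible. For $a\in J$, two clipped steps send $p(a)$ to a multiple of $(18+5|s|,\,2+5|s|,\,0)$, where $s=1-5a$. This is again the map (3).

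**The results concern error propagation rather than forecast risk.** Neither $p_t$ nor $r_t$ is the Bayes forecast in general, and we do not claim that one always predicts better. The rate of $\hat M$ is an assumption. The Gaussian mixture step of PSHMM is correctly specified in our Gaussian model, while the bounded model shows failure even when $M$ is known. Our examples need a strong common factor, and Theorem 2(b) shows that exponential amplification needs at least three states. Whether the exponent in Theorem 2(c) can be arbitrarily small for isotropic noise with orthonormal state means remains open.

## SUPPLEMENTAL MATERIALS

### A Proof for Lemma 1

(a) If $|z-z'|\ge|\mathbf 1^\top z|/(2\sqrt d)$, use the diameter of the simplex. Otherwise the coordinate sum $s$ satisfies $|s|\ge|\mathbf 1^\top z|/2$ along the segment from $z$ to $z'$. On this segment $\Phi$ is continuous and piecewise smooth. On a piece with active set $\mathcal I$, its nonzero coordinates are
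$$\Phi_i=\frac{z_i-\bar z_{\mathcal I}}{s}+\frac1{|\mathcal I|},$$
where $\bar z_{\mathcal I}$ is the average over $\mathcal I$. Differentiating along the segment gives
$$\dot\Phi_i=\frac{\dot z_i-\dot{\bar z}_{\mathcal I}-(\Phi_i-1/|\mathcal I|)\dot s}{s}.$$
Since $0\le\Phi_i\le1$, this is at most $C|\dot z|/|s|$ in absolute value. Integrating proves (a).

(b) Let $|a_i|$ be maximal, and let $w_{-i}$ denote the other coordinates of $w$. Then $|w|\le C(|a^\top w|+|w_{-i}|)$. For large $u$, the event in question forces $|a^\top w|\le C|w_{-i}|/u$. This confines $w_i$ to an interval of length $C|w_{-i}|/u$, and integrating the density bound gives $C/u$.

Each denominator in $Z$ is a linear form in $w$ whose coefficient vector has norm at least $\min_{ij}Q_{ij}$. The tail bound for $Z$ follows, and the other two bounds follow by integration. ∎

### B Proof for Lemma 2

We may assume that every $\lambda_i=y_i/x_i$ lies in $[\frac12,\frac32]$. Changing coordinates one at a time, we may also assume that only one $\lambda_i$ differs from $1$.

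Fix $w_{-i}$. As $w_i$ varies, $G\operatorname{diag}(w)x$ traces a projective line at most once. Its angular length defines a measure $\mathfrak m$ on $\mathbb R$ whose total mass is at most an absolute constant. The distance to be bounded is at most the $\mathfrak m$-measure of the interval between $w_i$ and $\lambda_iw_i$.

A point $u$ lies in this interval only if $w_i$ lies between $u$ and $u/\lambda_i$. The integral of $(1+|w_i|)^{-3}$ over that range is at most
$$2|u|\,|\lambda_i-1|\,(1+2|u|/3)^{-3}\le C|\lambda_i-1| .$$
Fubini's theorem, followed by integration over $w_{-i}$, proves the first claim. For the second, let $\mathfrak m$ count the at most three values of $w_i$ at which the line meets a cut point. ∎

### C Proof for Lemma 3

For $\delta(x,y)>0$, let $\rho_n=\delta(A_{n:1}x,A_{n:1}y)/\delta(x,y)$. It suffices to find $n_0$ with $E\rho_{n_0}^{1/2}\le\frac12$, uniformly in $x$, $y$ and the initial law. The Markov property and $\delta\le\delta^{1/2}$ then give the lemma.

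*Step 1: a moment bound.* Take unit vectors with $|x-y|\le\sqrt2\,\delta(x,y)$. The total relative error between $A(w_1)x$ and $A(w_1)y$ is at most $C\delta(x,y)Z(x,w_1)$. Apply Lemma 2 to $w_2$, then Jensen's inequality and Lemma 1(b). For all $n\ge2$ this gives
$$E[\rho_n^{3/4}\mid\text{hidden path},w_3,\dots,w_n]\le C.\tag{5}$$
Hence it is enough to show that $\rho_n$ can be made arbitrarily small in probability, uniformly, by the choice of $n$.

*Step 2: nearly rank-one products.* Call a matrix *proximal* if it has a simple eigenvalue strictly larger in modulus than all the others. We use a theorem of Goldsheid and Margulis (1989); see also Benoist and Quint (2016, Chapter 6). The Zariski closure of a subsemigroup of $GL_d(\mathbb R)$ is a group. If this group contains a proximal matrix and preserves no finite union of proper nonzero subspaces, then the semigroup contains a proximal matrix.

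Choose a ball that avoids the coordinate hyperplanes and on which $f_1$ is bounded below. Consider the semigroup generated by $A(w)$ for $w$ in this ball. Its Zariski closure contains $Q$ and all invertible diagonal matrices, including proximal ones. An invariant finite union would have to consist of coordinate subspaces, which is impossible because $Q$ is positive.

Powers of a proximal element therefore give unit vectors $\alpha,\varphi$ with the following property. For every $\theta>0$, there are an integer $k$ and a nonempty open set $O$ of $k$-tuples from the ball on which a scalar multiple of $A_{k:1}$ is within $\theta$ of $\alpha\varphi^\top$.

*Step 3: avoiding the kernel.* Let $x$ be a unit vector, $x'=A(w_1)x$ and $x''=A(w_2)x'$. Choose $j$ with $(Q^\top\varphi)_j\ne0$. By Lemma 1(b), $|x'_j|\ge c|x'|/u$ outside probability $C/u$. Applying the same lemma to the linear form $\varphi^\top x''$ in $w_2$ gives
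$$|\varphi^\top x''|\ge c|x''|/u^2\tag{6}$$
outside probability $C/u$. Suppose that two points satisfy (6) and that $\theta\le c/(2u^2)$. A matrix within $\theta$ of $\alpha\varphi^\top$ has second exterior power of norm at most $C\theta$, so it multiplies their distance by at most $C\theta u^4$.

*Step 4: conclusion.* Split $n=m(k+2)$ steps into $m$ blocks, each with two free steps followed by $k$ test steps. Let $\tau$ be the first block whose test steps lie in $O$. Since $\mathbf T$ is positive, $P(\tau\ge m)\le(1-c_\theta)^{m-1}$ for some $c_\theta>0$.

Condition on the hidden path and all test steps, which fixes $\tau$, and suppose $\tau<m$. Factor $\rho_n$ into the contributions before, during and after the test steps of block $\tau$. The first and last stretches each begin with two free steps. By (5), each contributes at most $u$ outside probability $Cu^{-3/4}$. By Step 3, the middle stretch contributes at most $C\theta u^4$ outside probability $C/u$. Thus
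$$P(\rho_n>C\theta u^6)\le Cu^{-3/4}+(1-c_\theta)^{m-1}.$$
Choose $u$ large, then $\theta$ small, then $m$ large. ∎

### D Proof for Lemma 5

*Step 1: the perturbed tent.* For two consecutive inputs $\omega,\omega'$, define on all of $J$
$$\hat R_-(a)=\chi\big(B(\omega')B(\omega)p(a)\big),\qquad \hat R_+(a)=\chi\big(B(\omega')\mathsf PB(\omega)p(a)\big).$$
Define $R_\pm$ in the same way with $A$. These functions are smooth in all variables near the configuration of Section 3.2, where they equal $\frac18\pm\frac{25}{16}(a-\frac15)$. The fitted run uses branch $-$ if $(B(\omega)p(a))_3\ge0$ and branch $+$ otherwise, and similarly for the exact run.

For small $\eta$, both families of maps have the following properties.

1. Two steps send $p(a)$ to $p(a')$, where $a'\in J$ is the value of the branch used.
2. $\pm\partial_aR_\pm\ge\frac32$ and $|\hat R_\pm-R_\pm|\le C\varepsilon$.
3. $R_+(a)\le a-\frac1{100}$. Hence branch $+$ is never used 21 times in a row.
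4. $\mp\partial_{\omega_1}R_\pm\ge c$.

Each follows by continuity from Section 3.2. For property 1, every sign condition used there, except the sign of $s$, is strict on $J$, and $R(J)$ lies in the interior of $J$. For property 3, the unperturbed value of $R_+(a)-a$ is $(9a-3)/16\le-3/160$. For property 4, the exact branches depend on $(a,\omega_1)$ only through $a/((1+a)\omega_1)$, so
$$\partial_{\omega_1}R_\pm=-\frac{a(1+a)}{\omega_1}\,\partial_aR_\pm .$$

Let $\Delta_j=|\hat a_j-a_j|$, and call the passage from index $j$ to $j+1$ *round $j$*. Fix $m\le n$ and consider the last $m$ rounds.

*Step 2: the runs use different branches in one of these rounds.* In a round with a common branch, property 2 gives $\Delta_j\le\frac23\Delta_{j+1}+C\varepsilon$. Suppose that $\Delta_n\le u$ and that $j$ is the last round with different branches. Then, for one choice of signs,
$$|R_\pm(a_j)-\hat R_\mp(\hat a_j)|\le(2/3)^{n-j-1}u+C\varepsilon.\tag{7}$$
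Fix the past and all coordinates of round $j$ except $\omega_1$. By property 4, the difference in (7) is monotone in $\omega_1$, with derivative at least $2c$ in absolute value. So (7) has probability at most $C_\Lambda((2/3)^{n-j-1}u+\varepsilon)$. Summing over $j$ gives
$$P(\Delta_n\le u,\text{ and the branches differ in one of the last }m\text{ rounds})\le C_\Lambda(u+m\varepsilon).\tag{8}$$

If $B=A$, the terms in $\varepsilon$ are absent. Common branches in all $n$ rounds would then give $\Delta_n\ge(3/2)^n\Delta_0$. Taking $m=n$ proves (b).

*Step 3: a coordinate that only the fitted run sees.* Since $p(a)_3=0$, the exact run does not depend on the coordinate $\omega_3$ of any round. We show that the fitted run does. For a matrix $W$, write $\tilde p=(1+a,a,0)$ and
$$H_{W,B}(a,\omega,\omega')=\det\big(B(\omega')W\tilde p,\ B(\omega')B(\omega)\tilde p,\ \nu\big).$$
This is a polynomial of degree at most 5. Put $H=H_{B(e_3),B}$. It does not depend on $\omega_3$, since that variable contributes a repeated column. The derivative of $\chi$ at $z$ in direction $\dot z$ is $\det(\dot z,z,\nu)/(2(z_1-z_2)^2)$. Hence
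$$|\partial_{\omega_3}\hat R_-|\ge c|H|.\tag{9}$$

We claim that the coefficient vector of $H$ has norm at least $c\beta$. First let $\mathbf T=\mathbf T_*$ and $B=A$, and put $D'=\operatorname{diag}(\omega')$. Then
$$H_{W,A}=\det(QD')\,\det\big(W\tilde p,\ A(\omega)\tilde p,\ D'^{-1}Q^{-1}\nu\big).$$
The vector $Q^{-1}\nu$ is proportional to $(1,-2,1)$, so the last column spans $\mathbb R^3$ as $\omega'$ varies. If $H_{W,A}\equiv0$, then $W\tilde p$ is parallel to $A(\omega)\tilde p$ for every $\omega$. The latter direction varies with $\omega_1$. So $W\tilde p=0$ for all $a\in J$, that is, $We_1=We_2=0$.

The linear map from $(We_1,We_2)$ to the coefficients is therefore injective. It remains uniformly injective for nearby $B$, which proves the claim for small $\eta$.

We now use the inequality of Brudnyi and Ganzburg (1973). For a nonzero polynomial $H$ of degree at most $k$ on a convex body $\mathcal K\subset\mathbb R^r$,
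$$\operatorname{vol}\{x\in\mathcal K:|H(x)|\le\theta\sup_{\mathcal K}|H|\}\le4r\theta^{1/k}\operatorname{vol}\mathcal K .$$
For $j\ge1$, property 4 shows that $\hat a_j$ has density at most $C_\Lambda$. It is independent of the inputs $\omega,\omega'$ of round $j$. Applying the inequality on the product of $J$ and the two cubes gives
$$P\big(|H(\hat a_j,\omega,\omega')|<\beta^6\big)\le C_\Lambda\beta\le C_\Lambda\varepsilon.\tag{10}$$

*Step 4: the runs use common branches in all of the last $m$ rounds.* Take $m=21+\lceil15\log(1/\beta)\rceil$. Then $(3/2)^{m-21}\ge\beta^{-6}$. For small $\eta$, the hypothesis of (a) also gives $n\ge m+1$. By property 3, some round $j\in[n-m,n-m+20]$ uses branch $-$. We treat each of these 21 possibilities separately.

Condition on every input coordinate except $\omega_3$ in round $j$. This fixes the whole exact run, its branches, $\hat a_j$ and $H$. Suppose $|H|\ge\beta^6$. Let $\omega_3$ and $\tilde\omega_3$ be two values for which the fitted run follows the exact branches in rounds $j,\dots,n-1$ and ends with $\Delta_n\le u$. The two resulting values of $\hat a_n$ differ by at most $2u$. By (9) and property 2, they differ by at least
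$$c\beta^6(3/2)^{n-j-1}|\omega_3-\tilde\omega_3|\ge c|\omega_3-\tilde\omega_3| .$$
The set of such values thus has diameter at most $Cu$, and conditional probability at most $C_\Lambda u$. Adding (8) and (10) proves (a). ∎

### E Proof for Lemma 6

Let $\tilde\Sigma,\tilde K$ be the empirical moments of the true weights in the training sample, and let $\tilde C(x)=\tilde K(x)\tilde\Sigma^{-1}$. The summands are stationary and geometrically mixing, with all moments finite. The empirical moments therefore obey the central limit theorem.

Write $S=I+\Gamma$ with $\Gamma=O_p(N^{-1/2})$. Since $\hat\Sigma=S\tilde\Sigma S^\top$ and $\hat K(x)=S\tilde K(S^\top x)S^\top$,
$$B(w)=LS\,\tilde C(S^\top Sw)S^{-1},\qquad L=I+O_p(N^{-1/2}).$$
This gives $\varepsilon=O_p(N^{-1/2})$. Expanding and using $A(e_3)e_1=0$,
$$B(e_3)e_1=\tilde C(e_3)e_1+A\big((\Gamma+\Gamma^\top)e_3\big)e_1-A(e_3)\Gamma e_1+O_p(N^{-1}).$$
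The terms containing $\Gamma$ are multiples of $Qe_1$ and $Qe_3$. Both are annihilated by $\gamma^\top=e_2^\top Q^{-1}$, and so is $K(e_3)$. With $\gamma'=\Sigma^{-1}e_1$, we obtain
$$\gamma^\top B(e_3)e_1=\gamma^\top\tilde K(e_3)\gamma'+O_p(N^{-1}).$$
The leading term is the average of the centered variables
$$(\gamma^\top w_{s+2})(e_3^\top w_{s+1})(\gamma'^\top w_s).$$

Split each $w_s$ into $e_{h_s}$ and its noise, and expand the product. The noise is i.i.d., centered and independent of the chain, with nonsingular covariance. The terms containing three noise factors thus have a fixed positive variance. They are orthogonal to one another and to every other term, because in each such product some noise vector occurs exactly once.

The limiting variance is therefore positive. So $\sqrt N\,\gamma^\top B(e_3)e_1$ converges to a nondegenerate normal law, and $1/\beta=O_p(N^{1/2})$. ∎
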